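# Parallel Complexity of Sampling in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel decoding is widely used to accelerate language models. Yet, to our knowledge, no method is guaranteed to sample $n$ tokens from a left-to-right transformer in polynomially fewer than $n$ successive forward passes. In this paper, we show that the limited memory of attention gives an exponential speedup. First, we prove that for every fixed softmax transformer with bounded positional encodings, Jacobi decoding with shared Gumbel noise returns an exact sample after $O(\log n)$ passes. Second, we treat attention scores scaled by $\log n$, where a head can focus on a single token. A covering argument shows that $(\log n)^{s/2+O(1)}$ passes suffice at fixed depth, where $s$ is the key dimension. Third, we prove lower bounds for all algorithms that access the model through its logits. They show that the rate $\log n$ and the leading exponent $s/2$ are optimal. They also determine, up to constants, how the number of passes depends on the prompt length and on the range of the scores.

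## 1 Introduction

A transformer (Vaswani et al., 2017) evaluates all positions of a given text in one forward pass, but it generates a new text with one pass per token. This asymmetry governs the latency of large language models. It is also regarded as a source of their power, since a chain of thought lets a shallow network carry out a long serial computation (Merrill and Sabharwal, 2024; Li et al., 2024).

Jacobi decoding is the simplest attempt to remove the asymmetry (Wiggers and Hoogeboom, 2020; Song et al., 2021; Santilli et al., 2023). It starts from an arbitrary draft of the whole output and recomputes all tokens at once until none changes. The result is exact, but the general guarantee is only that $n$ passes suffice.

A separate line of work suggests that much more should be true. Meyer et al. (2025) view a prompt as a probability measure on tokens. By combining the Lipschitz property of attention with a covering number, they show that a transformer distinguishes only boundedly many prompts at a given precision, whatever their length. They use this to limit prompt tuning. But a model that retains little of its context should also tolerate errors in a draft. We therefore ask:

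*How many successive forward passes are needed to sample $n$ tokens from a transformer? Is generation inherently sequential?*

We answer these questions with the same two ingredients. The Lipschitz property shows that errors in a draft die out as long as the new tokens receive little attention. A covering number bounds how often a growing context can violate this condition.

### 1.1 Contributions

We write $m$ for the prompt length and $n$ for the number of generated tokens.

- We prove that Jacobi decoding samples exactly from any fixed transformer in $O(\log n)$ rounds. With a small modification, the number of rounds is
$$O\Big(1+\Lambda+\frac{\log n}{\log(e+\log n/\Lambda)}\Big),$$
where $\Lambda$ is proportional to $e^{\Delta}\log(1+n/m)$ and $\Delta$ is the range of the attention scores. The bound involves neither the width nor the vocabulary size (Section 4.2).
- We replace the exponential dependence on the scores by a polynomial one when the key dimension $s$ is fixed. For an $L$-layer transformer with logarithmically scaled attention, Jacobi decoding takes $O(\log^{s/2+L+3}(m+n))$ rounds in expectation (Section 4.3).
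- We show that the displayed bound is optimal up to constants, and that the exponent $s/2$ is optimal up to an additive term independent of $s$. These lower bounds hold even for approximate sampling with $\exp(n^{\Omega(1)})$ queries per round (Section 5.2).
- We show that the randomness of sampling is essential. Greedy decoding can require $n^{1-\eta}$ rounds, for any $\eta>0$, even under uniform attention (Section 5.3).

### 1.2 Related Works

**Parallel Decoding.** Fixed-point iteration with shared Gumbel noise is due to Wiggers and Hoogeboom (2020). Greedy Jacobi decoding often settles about one token per pass, which has motivated refinements based on lookahead or additional training (Fu et al., 2024; Kou et al., 2024; Wang et al., 2026). Speculative decoding (Leviathan et al., 2023) has guarantees in terms of the accuracy of a draft model (Yin et al., 2024; Daliri et al., 2024). At a constant acceptance rate, it saves a constant factor.

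**Parallel Sampling.** For arbitrary distributions, Anari et al. (2024) sample in $\tilde O(n^{2/3})$ rounds, and Anari et al. (2025) improve this to $\tilde O(n^{1/2})$. Both need the conditional marginals of distant future tokens, which a left-to-right model does not supply. The work closest to ours in technique is that of Liu and Yin (2022). They parallelize single-site Markov chains with bounded influences, using fixed-point iteration and correlated sampling. Our Proposition 4.1 follows their strategy and adds a regeneration argument in the style of Comets et al. (2002). In Section 4.3 a single token can have constant influence on all later ones, so a further argument is needed.

**Memory and Sensitivity of Transformers.** Hahn (2020) observed that one token has vanishing influence on a fixed softmax transformer. Castin et al. (2024) study the Lipschitz constant of attention in the mean-field regime. Meyer et al. (2025, 2026) use covering and packing numbers to count the outputs that prompts can reach. Logarithmic scaling of the scores was introduced to restore sharp attention (Chiang and Cholak, 2022; Nakanishi, 2025). None of these works considers parallel generation.

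### 1.3 Notations

Intervals of positions contain only integers, and $y_{\le i}=(y_1,\dots,y_i)$. The vocabulary $\Sigma$ is finite, $\sigma$ is the softmax function, and $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$. Inequalities between vectors are entrywise. The prompt occupies positions $[1,m]$ and the output occupies $(m,m+n]$, with $m\ge1$ and $n\ge2$.

We use two standard volume bounds (Vershynin, 2018, Section 4.2). A Euclidean ball of radius $a$ in $\mathbb R^s$ has an $\varepsilon$-net of size at most $(1+2a/\varepsilon)^s$, and an $\varepsilon$-separated subset of size at least $(a/\varepsilon)^s$.

## 2 Transformers and Jacobi Decoding

### 2.1 The Transformer Architecture

We let every token-wise map depend on the position, which accounts for both absolute and rotary encodings.

**Definition 2.1 (Transformer).** A transformer with $L$ layers and $h$ heads per layer computes states in $\mathbb R^d$ by
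$$\mathbf x_i^0=E_i(y_i),\qquad \mathbf x_i^\ell=F_i^\ell\big(\mathbf x_i^{\ell-1},\mathbf o_i^{\ell,1},\dots,\mathbf o_i^{\ell,h}\big).$$
Each head of layer $\ell$ forms a query $\mathbf q_i\in\mathbb R^s$, a key $\mathbf k_i\in\mathbb R^s$ and a value $\mathbf v_i\in\mathbb R^d$ from $i$ and $\mathbf x_i^{\ell-1}$. Its output is
$$\mathbf o_i=\sum_{j\in J_i}a_{ij}\mathbf v_j,\qquad (a_{ij})_{j\in J_i}=\sigma\big((\langle\mathbf q_i,\mathbf k_j\rangle)_{j\in J_i}\big).$$
A head is either *global*, with $J_i=[1,i]$, or *local*, with $J_i=[\max(1,i-w),i]$. The next token is drawn from $\sigma(\mathbf z(y_{\le i}))$, where $\mathbf z(y_{\le i})=U_i(\mathbf x_i^L)\in\mathbb R^\Sigma$.

The sampling temperature is absorbed into $U_i$. We take $w=0$ if there are no local heads, and we write $W=Lw+1$.

**Assumption 2.2.** There are constants $K,\beta\ge1$ and $\lambda,B\ge0$ such that the following hold at every position, over the arguments that can occur there.

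- Embeddings and values have norm at most $K$.
- The value maps, the key maps (into $\ell_2$) and the maps $F_i^\ell$ are $K$-Lipschitz.
- Each score $\langle\mathbf q_i,\mathbf k_j\rangle$ is a $\lambda$-Lipschitz function of $(\mathbf x_i^{\ell-1},\mathbf x_j^{\ell-1})$.
- The read-out $U_i$ is $\beta$-Lipschitz into $\ell_\infty$, and $\|\mathbf z\|_\infty\le B$.

For maps with several arguments, distances are summed over the arguments.

We write $\Delta$ for an upper bound on the difference of two scores in one row of a global head. The letter $C$ denotes constants that depend only on $(L,h,w,K,B)$.

**Remark 2.3 (Standard Architectures).** By a *fixed transformer* we mean one with fixed weights, bounded or rotary positional encodings, and locally Lipschitz token-wise maps. These maps include ReLU, GELU and gated MLPs, and layer normalization with a positive stabilizer. Attention outputs are convex combinations of values, so by induction on the layers the states stay in a bounded set. Hence $K,\beta,\lambda,B$ and $\Delta$ do not depend on $m$ or $n$. If the queries are multiplied by $O(\log(m+n))$, only $\lambda$ and $\Delta$ change, and they grow by this factor.

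### 2.2 Jacobi Decoding

A *query* is one forward pass: it submits a sequence and receives the logits after each of its prefixes. A *round* is a batch of simultaneous queries.

Let $\mathbf g_i\in\mathbb R^\Sigma$, for $i>m$, have independent standard Gumbel entries. By the Gumbel-max identity, the sequence
$$y_i^*=\arg\max\big(\mathbf z(y^*_{<i})+\mathbf g_i\big),\qquad m<i\le m+n,\tag{1}$$
is an exact sample from the model. All sequences below begin with the prompt.

**Definition 2.4 (Jacobi Decoding).** Starting from any fixed draft $y^0$, round $r$ computes
$$y_i^r=\arg\max\big(\mathbf z(y^{r-1}_{<i})+\mathbf g_i\big)$$
for all $i$ with one query. The noise is the same in every round.

**Definition 2.5 (Branching Jacobi Decoding).** The last $W$ tokens of each context are instead taken from the current round:
$$y_i^r=\arg\max\big(\mathbf z(y^{r-1}_{<i-W},\,y^r_{i-W},\dots,y^r_{i-1})+\mathbf g_i\big).$$

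This update also fits in one round. For each $i$, we query all choices of the generated tokens among the last $W$ positions. These queries share their prefixes, so they cost $O(nW|\Sigma|^W)$ token evaluations. The answers define one transition table per position, and composing the tables by a parallel prefix computation gives $y^r$.

Both algorithms stop when $y^r=y^{r-1}$. Such a draft solves (1), so the output is always exactly $y^*$. We write $T$ for the first $r$ with $y^r=y^*$. Then $T\le n$, and the algorithms use $T+1$ rounds.

## 3 Lipschitz and Covering Bounds for Attention

### 3.1 The Influence of Distant Tokens

**Definition 3.1 (Envelope).** Fix a prefix $y_{\le t}$ and a position $t'>t$. Nonnegative numbers $(b_j)_{t<j<t'}$ form an *envelope* on $(t,t']$ if $a_{ij}\le b_j$ for all $t<j<i\le t'$, all global heads and all continuations of the prefix. Its *mass* is $\alpha=\sum_jb_j$.

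For vectors $u$ indexed by $(t,t']$, define
$$(\mathbf Au)_i=\sum_{t<j<i}b_ju_j,\qquad(\mathbf Su)_i=\sum_{\max(t,i-W)<j\le i}u_j,\qquad\mathbf M=\big((\mathbf I+\mathbf A)^L-\mathbf I\big)\mathbf S.$$
Set $\kappa=4hK^2(1+\lambda)$. The next lemma is a masked, multi-layer form of the mean-field Lipschitz property.

**Lemma 3.2.** Let $y,\tilde y$ be two continuations of the prefix, and let $D_j=\mathbf 1[y_j\ne\tilde y_j]$. If $i\in(t,t']$ and $(\mathbf SD)_i=0$, then for all $\ell\le L$,
$$\|\mathbf x_i^\ell-\tilde{\mathbf x}_i^\ell\|\le2K\kappa^L(\mathbf MD)_i.$$

### 3.2 The Amount of Novelty in a Context

Let $\rho\ge1$, and let $P$ be a nonempty finite multiset of keys in the Euclidean unit ball of $\mathbb R^s$.

**Definition 3.3 (Novelty).** The novelty of a key $\mathbf k$ relative to $P$ is
$$\nu(\mathbf k\mid P)=\max_{\|\mathbf q\|_2\le\rho}\frac{e^{\langle\mathbf q,\mathbf k\rangle}}{Z_P(\mathbf q)},\qquad Z_P(\mathbf q)=\sum_{\mathbf k'\in P}e^{\langle\mathbf q,\mathbf k'\rangle}.$$

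A key can attract much attention only if it is novel. A covering argument shows that a context has limited room for novel keys.

**Lemma 3.4.** There is a function $\Psi$ on such multisets with the following property. For every $P$ and every multiset $P'$ of at most $n$ keys in the unit ball,
$$\log\Big(1+\frac12\sum_{\mathbf k\in P'}\nu(\mathbf k\mid P)\Big)\le\Psi(P+P')-\Psi(P)\le(5\sqrt\rho)^s\big(2\rho+\log(1+n)\big).$$

Covering the keys at the scale $1/\rho$ at which attention resolves them would cost $\rho^s$. We instead cover the sums $\mathbf q/\rho+\mathbf k$ at scale $\rho^{-1/2}$. The same square-root saving occurs in the entropy of convex sets (Dudley, 1974; Bronshtein, 1976). Both lemmas are proved in Appendix A.

## 4 The Limited Sequential Depth of Transformers

Section 4.1 bounds the time needed to correct a draft on an interval with a given envelope. Section 4.2 applies this bound to the whole output. Section 4.3 applies it to a sequence of random intervals, whose number is controlled by Lemma 3.4.

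### 4.1 Convergence on an Interval

Set $\gamma=e^{-2BW}/W$ and $\Gamma=8KLW\beta\kappa^L$.

**Proposition 4.1.** Fix a prefix of length $t$ and an envelope of mass $\alpha$ on $(t,t']$, where $t'-t\le n$. Decode this interval from a draft in which $y_i^0$ may depend on $\mathbf g_{t+1},\dots,\mathbf g_i$. The probability that $y^r\ne y^*$ on $(t,t']$ is at most

1. $6n\exp\big(72\Gamma\alpha/\gamma^2-\gamma r/2\big)$ for Jacobi decoding;
2. $n\big(17\Gamma\alpha/(\gamma r)\big)^r$ for branching Jacobi decoding, provided $r\ge L\alpha>0$.

*Sketch of Proof.* A token is wrong either because a recent token is wrong, or because distant errors have shifted its logits. Chains of errors of the first kind are short, since the noise sometimes fixes $W$ consecutive tokens regardless of the context. Errors of the second kind are controlled by Lemma 3.2. The triangular matrix $\mathbf A$ is a strong contraction in a suitably weighted norm, so the expected errors decay. Appendix B has the complete argument.

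### 4.2 The Number of Rounds for Bounded Scores

For $x>1$ and $\Lambda>0$, let
$$\Phi(x,\Lambda)=1+\Lambda+\frac{\log x}{\log\big(e+(\log x)/\Lambda\big)}.$$

**Theorem 4.2.** Let a transformer satisfy Assumption 2.2, and set
$$\Lambda=\beta(1+\lambda)^Le^\Delta\log(1+n/m).$$
For every prompt and every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.

1. Jacobi decoding has $T\le C\big(\Lambda+\log(n/\delta)\big)$.
2. Branching Jacobi decoding has $T\le C\,\Phi(n/\delta,\Lambda)$.

Thus, up to an additive term, the number of rounds is proportional to the number of times the context doubles in length. The factor $e^\Delta$ is paid only once, whatever the depth.

*Sketch of Proof.* The numbers $b_j=e^\Delta/j$ form an envelope on the whole output, and Proposition 4.1 applies. The computation is in Appendix C.

**Corollary 4.3.** For a fixed transformer and a fixed $\eta\in(0,1)$, the following hold in expectation.

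1. Jacobi decoding uses $O(\log n)$ forward passes, uniformly over all prompts.
2. Branching Jacobi decoding uses $O(\log n/\log\log n)$ rounds if $n\le m$, and $O(1)$ rounds if $n\le m^{1-\eta}$.
3. Once the prompt has been processed, an exact sample can be drawn in $O(n^\eta)$ rounds with $O(n)$ token evaluations in total.

### 4.3 The Number of Rounds for Sharp Attention

Theorem 4.2 can become vacuous under logarithmic scaling, because $e^\Delta$ is then polynomial in the length. We now show that Jacobi decoding remains fast.

**Theorem 4.4.** Let a transformer satisfy Assumption 2.2. Suppose that its global heads have $\|\mathbf k_i\|_2\le1$ and $\|\mathbf q_i\|_2\le\rho$, where $\rho\ge1$. Then, for every prompt, Jacobi decoding has
$$\mathbb E\,T\le C\,|\Sigma|^W\,(5\sqrt\rho)^s\,(\beta+\rho)(1+\lambda)^L\,(\rho+\log n)\log n.$$
In particular, a fixed transformer whose queries are multiplied by $O(\log(m+n))$ has
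$$\mathbb E\,T=O\big(\log^{s/2+L+3}(m+n)\big).$$

A sampled chain of thought of polynomial length can therefore be reproduced, token for token, by polylogarithmically many passes of the same network.

*Sketch of Proof.* There are three steps.

- We cut the output into epochs, each as long as possible subject to having an envelope of small mass. By Proposition 4.1, each epoch takes $O(\log n)$ rounds.
- An epoch ends only if some continuations contain tokens that attract attention. By Lemma 3.2, the sampled text contains nearly the same keys with probability bounded below.
- These keys are novel, so each epoch increases $\Psi$ in expectation. Lemma 3.4 then bounds the number of epochs.

Counting epochs with a logarithmic potential is familiar from online learning (Jaksch et al., 2010). The steps are carried out in Appendix D.

**Remark 4.5 (Scope).** Our constants are exponential in $L$ and in $BW$. The results describe the dependence on length, and do not predict speedups at the lengths used today. They do not cover discontinuous operations such as top-$k$ truncation or hard routing.

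## 5 The Limitations of Parallel Decoding

### 5.1 Existing Results

Anari et al. (2024) prove that $\tilde\Omega(n^{1/3})$ rounds are necessary for arbitrary distributions when the number of queries is polynomial. That result places no regularity condition on the distribution, so it does not decide whether Section 4 can be improved. We construct hard transformers by hiding a chain of random strings, each of which unlocks the next. This is a classical device in parallel lower bounds (Nemirovski, 1994).

**Definition 5.1.** A family of transformers *needs $R$ rounds of $Q$ queries* if the following holds. For every randomized algorithm that makes fewer than $R$ rounds of at most $Q$ queries each, some member of the family makes its output law differ from the correct one by at least $1/2$ in total variation.

The algorithm knows the family and has unlimited computing power, but it sees the member only through queries. We call a transformer *elementary* if $\Sigma=\{-1,1\}$, $L=h=K=B=1$ and $\lambda=0$. Its head is global unless stated otherwise.

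### 5.2 Optimality of the Upper Bounds

**Theorem 5.2.** For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. Let $m\ge1$, $\beta\ge240$ and $\Delta\ge0$ satisfy
$$\Lambda=\beta e^\Delta\log(1+n/m)\le n^{1-\eta}.$$
Then some family of elementary transformers with these parameters needs $c\,\Phi(n,\Lambda)$ rounds of $\exp(n^{\eta/5})$ queries.

Branching Jacobi decoding is thus optimal in $n$, $m$, $\beta$ and $\Delta$ simultaneously. The next result keeps the dimensions fixed.

**Theorem 5.3.** Let $n$ be large, $m\le\sqrt n$ and $Q=\exp(n^{1/3})$.

1. Some family of elementary transformers with $d=2$, $\beta=64$ and uniform attention needs $\lfloor\frac12\log_5n\rfloor$ rounds of $Q$ queries.
2. Let $s\ge2$ and $\rho_0(s)\le\rho\le n^{1/(s-1)}$, where $\rho_0(s)$ is a large enough constant. Some family of elementary transformers with $d=1$, $\beta=9$, keys in the unit ball of $\mathbb R^s$ and queries of norm at most $\rho$ needs
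$$\Big\lfloor\Big(\frac{\rho}{2s\log\rho}\Big)^{(s-1)/2}\Big\rfloor$$
rounds of $Q$ queries.

For $\rho=\log n$, the second bound is $(\log n)^{(s-1)/2-o(1)}$, which matches the leading exponent of Theorem 4.4.

*Sketch of Proof.* We divide the output into blocks and hide a random string in the positional encodings of each block. The model favors the string of a block only if the previous block correlates with its own string. Otherwise the logits vanish. A query correlates with an exponentially small proportion of the possible strings, so each round reveals at most one new block. See Appendix E.

### 5.3 Greedy Decoding and Long Windows

The same construction shows that sampling and a bounded window are both needed.

**Proposition 5.4.** Fix $\eta\in(0,1)$ and $a>0$, and let $m=1$.

1. Computing the greedy output of elementary transformers with $\beta=1$ and uniform attention needs $\Omega(n^{1-\eta})$ rounds of $n^a$ queries.
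2. Sampling from elementary transformers with $\beta=24$ and one local head of window $w=O(\log n)$ needs $\Omega(n/\log n)$ rounds of $n^a$ queries.

## 6 Conclusion

We determined how sequential it is to sample from a softmax transformer through its logits. For fixed weights, the worst-case number of rounds is $\Theta(\log n)$, and plain Jacobi decoding attains it. Under logarithmic scaling of the scores and at fixed depth, the number is $(\log n)^{s/2+O(1)}$ for prompts of polynomial length. The limited memory that restricts what a prompt can convey therefore also restricts the serial depth of generation. It remains open whether access to the weights allows $o(\log n)$ rounds with comparable parallel time per round.

## A Proof of the Lipschitz and Covering Bounds

**Proof of Lemma 3.2.** Write $\delta_i^\ell=\|\mathbf x_i^\ell-\tilde{\mathbf x}_i^\ell\|$, which vanishes for $i\le t$. Fix a head of layer $\ell$ and a row $i\in(t,t']$. Let $u_j,\tilde u_j$ be the two score vectors and $a_j,\tilde a_j$ the corresponding weights.

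By symmetry, assume that $\sum_je^{u_j}\ge\sum_je^{\tilde u_j}$. Then
$$a_j-\tilde a_j\le a_j(1-e^{\tilde u_j-u_j})\le a_j|u_j-\tilde u_j|.$$
Since $\|a-\tilde a\|_1=2\sum_j(a_j-\tilde a_j)_+$, we obtain
$$\|\mathbf o_i-\tilde{\mathbf o}_i\|\le K\sum_ja_j\delta_j^{\ell-1}+2K\lambda\sum_ja_j\big(\delta_i^{\ell-1}+\delta_j^{\ell-1}\big).$$
For local and global heads alike, both $\delta_i^{\ell-1}$ and $\sum_ja_j\delta_j^{\ell-1}$ are at most
$$\hat\delta_i=\max_{i-w\le j\le i}\delta_j^{\ell-1}+(\mathbf A\delta^{\ell-1})_i.$$
Hence
$$\delta_i^\ell\le K\big(1+hK(1+4\lambda)\big)\hat\delta_i\le\kappa\,\hat\delta_i.\tag{2}$$

Let $D_i^{(\ell)}=\max_{i-\ell w\le j\le i}D_j$ and $f^\ell=((\mathbf I+\mathbf A)^\ell-\mathbf I)\mathbf SD$. For $\ell\le L$ we have $D^{(\ell)}\le\mathbf SD$. The vector $f^\ell$ is the image of a nonnegative vector under $\mathbf A$, so it is nondecreasing in $i$. We claim that
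$$\delta^\ell\le2K\kappa^\ell\big(D^{(\ell)}+f^\ell\big).$$
For $\ell=0$, this follows from the bound on the embeddings. If it holds for $\ell-1$, then (2) gives
$$\delta^\ell\le2K\kappa^\ell\big(D^{(\ell)}+f^{\ell-1}+\mathbf A(\mathbf SD+f^{\ell-1})\big)=2K\kappa^\ell\big(D^{(\ell)}+f^\ell\big).$$
Finally, $(\mathbf SD)_i=0$ implies $D_i^{(\ell)}=0$, and $f^\ell\le f^L=\mathbf MD$. ∎

**Proof of Lemma 3.4.** Let $\mathcal N$ be a $\rho^{-1/2}$-net of the ball of radius $2$ in $\mathbb R^s$, with $|\mathcal N|\le(5\sqrt\rho)^s$. Define
$$Y_P(\mathbf u)=\min_{\|\mathbf q\|_2\le\rho}e^{\frac\rho2\|\mathbf u-\mathbf q/\rho\|_2^2}Z_P(\mathbf q),\qquad\Psi(P)=\sum_{\mathbf u\in\mathcal N}\log Y_P(\mathbf u).$$
For $\|\mathbf q\|_2\le\rho$ we have $Z_{P+P'}(\mathbf q)\le(1+ne^{2\rho})Z_P(\mathbf q)$. This proves the upper bound.

For the lower bound, let $\varphi_{\mathbf k}(\mathbf u)=\exp\big(\rho\langle\mathbf u,\mathbf k\rangle-\frac\rho2\|\mathbf k\|_2^2\big)$. Completing the square gives
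$$e^{\frac\rho2\|\mathbf u-\mathbf q/\rho\|_2^2}\,e^{\langle\mathbf q,\mathbf k\rangle}=\varphi_{\mathbf k}(\mathbf u)\,e^{\frac\rho2\|\mathbf u-\mathbf q/\rho-\mathbf k\|_2^2}.\tag{3}$$
The last factor is at least $1$, so
$$Y_{P+P'}(\mathbf u)\ge Y_P(\mathbf u)+\sum_{\mathbf k\in P'}\varphi_{\mathbf k}(\mathbf u).$$
Using $\sum\log(1+x_{\mathbf u})\ge\log(1+\sum x_{\mathbf u})$ for nonnegative numbers, we get
$$\Psi(P+P')-\Psi(P)\ge\log\Big(1+\sum_{\mathbf k\in P'}\sum_{\mathbf u\in\mathcal N}\frac{\varphi_{\mathbf k}(\mathbf u)}{Y_P(\mathbf u)}\Big).$$
Given $\mathbf k$, let $\mathbf q$ attain $\nu(\mathbf k\mid P)$, and choose $\mathbf u\in\mathcal N$ within $\rho^{-1/2}$ of $\mathbf q/\rho+\mathbf k$. Bounding $Y_P(\mathbf u)$ by its objective at this $\mathbf q$ and applying (3) gives
$$\frac{\varphi_{\mathbf k}(\mathbf u)}{Y_P(\mathbf u)}\ge e^{-1/2}\frac{e^{\langle\mathbf q,\mathbf k\rangle}}{Z_P(\mathbf q)}\ge\frac12\nu(\mathbf k\mid P).\qquad∎$$

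## B Proof of Proposition 4.1

**Two properties of the noise.** For a standard Gumbel vector $\mathbf g$ and real numbers $c_u$,
$$\Pr[g_y>g_u+c_u\text{ for all }u\ne y]=\Big(1+\sum_{u\ne y}e^{c_u}\Big)^{-1}.$$
Take $c_u=\max(z_u-z_y,\,z'_u-z'_y)$. The probability that both $\mathbf z+\mathbf g$ and $\mathbf z'+\mathbf g$ are maximal at $y$ is then at least $e^{-2\|\mathbf z-\mathbf z'\|_\infty}\sigma(\mathbf z)_y$. Summing over $y$ yields
$$\Pr[\arg\max(\mathbf z+\mathbf g)\ne\arg\max(\mathbf z'+\mathbf g)]\le2\|\mathbf z-\mathbf z'\|_\infty.\tag{4}$$

Call position $i$ *forced* if one entry of $\mathbf g_i$ exceeds all others by more than $2B$. Taking $c_u=2B$ shows that this has probability at least $e^{-2B}$. A forced position is correct in every round $r\ge1$.

Let $G_{j,i}$ be the event that $(j,i]$ contains no $W$ consecutive forced positions. It depends only on $\mathbf g_{j+1},\dots,\mathbf g_i$, and
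$$\Pr[G_{j,i}]\le(1-e^{-2BW})^{\lfloor(i-j)/W\rfloor}\le e^{1-\gamma(i-j)}.\tag{5}$$

**Fresh errors.** Let $p_i^r=\Pr[y_i^r\ne y_i^*]$. Call an error at position $i$ in round $r\ge1$ *fresh* if the context used to compute $y_i^r$ agrees with $y^*$ on its last $W$ positions.

In both algorithms, such a context can differ from $y^*_{<i}$ only where $y^{r-1}$ does. Moreover, the context and $y^*_{<i}$ are functions of the noise before position $i$. Conditioning on that noise and applying (4) and Lemma 3.2, we find
$$\Pr[\text{fresh error at }(i,r)]\le4K\beta\kappa^L(\mathbf Mp^{r-1})_{i-1}.$$
For $i=t+1$ the probability is zero.

Fix $0<\zeta\le1/L$ and let $\psi_i=\prod_{t<j<i}(1+b_j/\zeta)$. The vector $\psi$ is nondecreasing, and $1\le\psi_i\le e^{\alpha/\zeta}$. By telescoping, $(\mathbf A\psi)_i=\zeta(\psi_i-1)\le\zeta\psi_i$. Also $\mathbf S\psi\le W\psi$, so
$$\mathbf M\psi\le W\big((1+\zeta)^L-1\big)\psi\le2LW\zeta\psi.$$
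Define $\mathcal E_r=\max_ip_i^r/\psi_i$. Then $\mathcal E_0\le1$, and
$$\Pr[\text{fresh error at }(i,r)]\le\Gamma\zeta\,\mathcal E_{r-1}\psi_i,\qquad\Pr[y^r\ne y^*]\le ne^{\alpha/\zeta}\mathcal E_r.\tag{6}$$

**Jacobi decoding.** An error at $(i,r)$ that is not fresh implies an error in round $r-1$ at one of the preceding $W$ positions. Trace such errors backwards. Every error met in a positive round is at an unforced position, and successive positions differ by at most $W$. There are two cases.

- The chain reaches round $0$. Then $i-r>t$ and $G_{i-r,i}$ holds.
- The chain stops after $k<r$ steps at a fresh error $(j,r-k)$. Then $j\le i-k$ and $G_{j,i}$ holds.

A fresh error at position $j$ depends only on the noise up to $j$, so it is independent of $G_{j,i}$. We combine (5) and (6), using $\psi_j\le\psi_i$ and $1-e^{-x}\ge x/2$ on $[0,1]$. This gives
$$\mathcal E_r\le e^{1-\gamma r}+\frac{2e\Gamma\zeta}{\gamma}\sum_{k=0}^{r-1}e^{-\gamma k}\mathcal E_{r-1-k}.$$

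Take $\zeta=\gamma^2/(72\Gamma)$, which is at most $1/L$. Then $\mathcal E_r\le6e^{-\gamma r/2}$ by induction. Indeed, the first term is at most $3e^{-\gamma r/2}$, and the second is at most
$$\frac{2e\Gamma\zeta}{\gamma}\cdot\frac{4\sqrt e}{\gamma}\cdot6e^{-\gamma r/2}\le3e^{-\gamma r/2}.$$
The first claim follows from (6).

**Branching Jacobi decoding.** An error that is not fresh now implies an error in the same round at one of the preceding $W$ positions. The chain therefore ends at a fresh error $(j,r)$ with $j\le i$, and $G_{j,i}$ holds. As above,
$$\mathcal E_r\le\frac{2e\Gamma\zeta}{\gamma}\,\mathcal E_{r-1}.$$
For a given $r\ge L\alpha$, take $\zeta=\alpha/r$. Then (6) bounds the failure probability by $n\big(2e^2\Gamma\alpha/(\gamma r)\big)^r$, which proves the second claim. ∎

## C Proof of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** In a global head, $a_{ij}\le e^\Delta/i\le e^\Delta/j$. This gives an envelope on $(m,m+n]$ of mass $0<\alpha\le e^\Delta\log(1+n/m)$. Hence $\Gamma\alpha\le C\Lambda$, and the first claim follows from Proposition 4.1.

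For the second claim, Proposition 4.1 gives a constant $C_1\ge L$ such that
$$\Pr[T>r]\le n(C_1\Lambda/r)^r\qquad\text{whenever }r\ge C_1\Lambda.$$
Let $u=\log(n/\delta)/\Lambda$ and $r=\lceil eC_1\Phi(n/\delta,\Lambda)\rceil$. Since $\log(e+u)\le\sqrt{e+u}$,
$$\frac r{C_1\Lambda}\ge e+\frac{u}{\log(e+u)}\ge\sqrt{e+u}.$$
Therefore
$$r\log\frac r{C_1\Lambda}\ge\frac r2\log(e+u)\ge\log\frac n\delta,$$
and $\Pr[T>r]\le\delta$. ∎

**Proof of Corollary 4.3.** We have $\Phi(n/\delta,\Lambda)\le\Phi(n,\Lambda)+\log(1/\delta)$. Integrating the tail bounds gives $\mathbb ET=O(\Lambda+\log n)$ for Jacobi decoding and $\mathbb ET=O(\Phi(n,\Lambda))$ for its branching version.

For a fixed transformer, $\Lambda=O(\log n)$ in all cases. It is $O(1)$ if $n\le m$, and $O(n^{-\eta})$ if $n\le m^{1-\eta}$. This proves the first two claims.

For the third, decode in blocks. When $t$ tokens have been generated, produce the next $\lfloor(t+1)^{1-\eta}\rfloor$ by branching Jacobi decoding, keeping the earlier states cached. There are $O(n^\eta)$ blocks. Each takes $O(1)$ rounds in expectation, and the number of token evaluations in a round is proportional to the block length. ∎

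## D Proof of Theorem 4.4

Let $\mathcal F_t$ be the $\sigma$-algebra generated by the noise up to position $t$, and set
$$\varepsilon=\frac{\gamma^2}{576K^2LW(\beta+\rho)\kappa^L}.$$
Then $\varepsilon\le1/L$, $72\Gamma\varepsilon/\gamma^2\le1$, and $4K^2LW\kappa^L\varepsilon\le1/\rho$.

**Epochs.** Let $t_0=m$. Given $t_k<m+n$ and $j>t_k$, let $b_j$ be the largest value of $a_{ij}$ over all global heads, all rows $i\in(j,m+n]$ and all continuations of $y^*_{\le t_k}$. An empty maximum is zero.

Let $t_{k+1}$ be the first $t'\le m+n$ with $\sum_{t_k<j\le t'}b_j>\varepsilon$, and in this case call the epoch $(t_k,t_{k+1}]$ *full*. If there is no such $t'$, set $t_{k+1}=m+n$. Let $J$ be the number of epochs. All of them, except possibly the last, are full.

The numbers $b_j$, the endpoint $t_{k+1}$ and the fullness of the epoch are determined by $y^*_{\le t_k}$. Thus each $t_k$ is a stopping time, and conditionally on $\mathcal F_{t_k}$ the later noise has its original law. By construction, $(b_j)_{t_k<j<t_{k+1}}$ is an envelope of mass at most $\varepsilon$.

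**Rounds per epoch.** Let $T_k$ be the first round in which the draft is correct up to position $t_k$. This prefix stays correct in all later rounds, and $T_k$ is $\mathcal F_{t_k}$-measurable.

Conditionally on $\mathcal F_{t_k}$, the token $y_i^{T_k}$ depends only on the noise up to $i$. We can therefore apply Proposition 4.1 with $y^{T_k}$ as the initial draft:
$$\Pr[T_{k+1}-T_k>r\mid\mathcal F_{t_k}]\le6en\,e^{-\gamma r/2}.$$
Each epoch thus takes at most $C\log n$ rounds in conditional expectation. Summing over epochs gives
$$\mathbb ET\le C\log n\cdot\mathbb EJ.\tag{7}$$

**Novelty per epoch.** Condition on $\mathcal F_{t_k}$ and suppose that the epoch is full. Take $j\in(t_k,t_{k+1}]$ with $b_j>0$. Fix a head, a row and a continuation $y^\circ$ that attain $b_j$. Let $\mathbf k_j^\circ$ be the key of $y^\circ$ at position $j$ in this head, and let $P$ be the keys of the prefix $y^*_{\le t_k}$ in the same head. The softmax denominator includes all keys of $P$, so
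$$b_j\le\nu(\mathbf k_j^\circ\mid P).$$

Let $H_j$ be the event that $y^*$ agrees with $y^\circ$ on $(\max(t_k,j-W),j]$. Every token has probability at least $e^{-2B}/|\Sigma|$ in every context. Hence
$$\Pr[H_j\mid\mathcal F_{t_k}]\ge\pi:=\big(e^{-2B}/|\Sigma|\big)^W.$$

On $H_j$, Lemma 3.2 applies to $y^*$ and $y^\circ$ at position $j$. The envelope has mass at most $\varepsilon$, so
$$(\mathbf MD)_j\le W\big((1+\varepsilon)^L-1\big)\le2LW\varepsilon.$$
The sampled key $\mathbf k_j^*$ therefore satisfies
$$\|\mathbf k_j^*-\mathbf k_j^\circ\|_2\le4K^2LW\kappa^L\varepsilon\le1/\rho.$$
It follows that $\nu(\mathbf k_j^*\mid P)\ge b_j/e$ on $H_j$.

**The number of epochs.** Let $\Psi_t$ be the sum, over all global heads, of $\Psi$ evaluated at the keys of $y^*_{\le t}$. Set
$$X=\sum_{t_k<j\le t_{k+1}}b_j\mathbf 1_{H_j}.$$
Since $b_j\le1$, we have $X\le\varepsilon+1\le2$. Since the epoch is full, $\mathbb E[X\mid\mathcal F_{t_k}]\ge\pi\varepsilon$.

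We apply the lower bound of Lemma 3.4 in each head and use $\sum\log(1+x)\ge\log(1+\sum x)$ again:
$$\Psi_{t_{k+1}}-\Psi_{t_k}\ge\log\Big(1+\frac X{2e}\Big)\ge\frac X{11}.$$
Each full epoch therefore increases $\Psi_t$ by at least $\pi\varepsilon/11$ in conditional expectation, and no epoch decreases it. The upper bound of Lemma 3.4 now gives
$$\mathbb EJ\le1+\frac{11hL}{\pi\varepsilon}(5\sqrt\rho)^s\big(2\rho+\log(1+n)\big).$$
Together with (7), this proves the general bound.

For logarithmic scaling, rescale keys and queries by reciprocal constants so that the keys lie in the unit ball. By Remark 2.3, $\rho$ and $\lambda$ are $O(\log(m+n))$ and the remaining parameters are constant. ∎

## E Proof of the Lower Bounds

### E.1 The Construction

Choose positions $m\le t_0<\dots<t_R\le m+n$, and let $I_k=(t_{k-1},t_k]$ and $n_k=|I_k|$. Give block $k$ a color $\chi(k)\in[1,d]$ and an amplitude $\theta_k\in(0,1]$. For a secret $\xi\in\{-1,1\}^{m+n}$, define
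$$c_k(y)=\frac1{n_k}\sum_{j\in I_k}\xi_jy_j.$$

Use the Euclidean norm on $\mathbb R^d$, with basis $\mathbf e_1,\dots,\mathbf e_d$. Set $E_i(y)=y\,\mathbf e_1$ and $F_i(\mathbf x,\mathbf o)=\mathbf o$. The value at $j\in I_k$ is $\xi_jy_j\mathbf e_{\chi(k)}$, and values outside the blocks are zero. Queries and keys depend only on the position, and not on $\xi$.

For each $k<R$ and each row $i$ with $i+1\in I_{k+1}$, we require three conditions.

- **(H1)** The weights $a_{ij}$ are equal on $I_k$. Call their sum $\omega_i$.
- **(H2)** The other blocks of color $\chi(k)$ receive total weight at most $\omega_i\theta_k/16$.
- **(H3)** We have $\beta\omega_i\theta_k/8\ge\theta_{k+1}$.

The logit of the token $y\in\{-1,1\}$ at position $i+1$ is $y\,\xi_{i+1}f_i$. We set $f_i=1$ if $i+1\in I_1$, and $f_i=0$ if $i+1$ lies in no block. If $i+1\in I_{k+1}$ with $k\ge1$, we set
$$f_i=\min\Big\{1,\ \beta\,\mathrm{ReLU}\Big(\langle\mathbf o_i,\mathbf e_{\chi(k)}\rangle-\tfrac5{16}\omega_i\theta_k\Big)\Big\}.$$
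This defines an elementary transformer for each $\xi$.

By (H1) and (H2), $\langle\mathbf o_i,\mathbf e_{\chi(k)}\rangle$ is within $\omega_i\theta_k/16$ of $\omega_ic_k(y)$. Together with (H3), this shows that whenever $i+1\in I_{k+1}$,
$$c_k(y)\le\theta_k/4\ \Longrightarrow\ f_i=0,\qquad c_k(y)\ge\theta_k/2\ \Longrightarrow\ f_i\ge\theta_{k+1}.\tag{8}$$

**Remark E.1 (Shared Weights).** The same logits are computed by an MLP, an attention head and a second MLP, all of width $O(d+s)$ and with weights shared across positions. Only the table of absolute positional encodings depends on $\xi$.

To see this, store the queries, the keys and the vectors $\xi_j\mathbf e_{\chi(k)}$ in the table. For $y\in\{-1,1\}$ and $p\in\{-1,0,1\}$, the products that form the values are
$$yp=\mathrm{ReLU}(y+p-1)+\mathrm{ReLU}(-y-p-1)-\mathrm{ReLU}(y-p-1)-\mathrm{ReLU}(p-y-1).$$
With $\phi(u)=\mathrm{ReLU}(\beta u)-\mathrm{ReLU}(\beta u-1)$, the read-out is
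$$\xi_{i+1}f_i=\sum_{c=1}^d\big(\phi(o_{i,c}-\tau^+_{i,c})-\phi(o_{i,c}-\tau^-_{i,c})\big).$$
The thresholds $\tau_{i,c}^\pm\in[-2,1]$ are also stored in the table. A threshold of $1$ switches a term off, and a threshold of $-2$ makes it equal to $1$.

**Lemma E.2.** Assume (H1)–(H3), and let $n_*=\min_kn_k\theta_k^2$.

1. For every $\xi$, the sampled text has $c_R\ge\theta_R/2$ with probability at least $1-Re^{-n_*/32}$. The greedy text has $c_R=1$.
2. For every algorithm with $R-1$ rounds of $Q\ge1$ queries, there is a $\xi$ for which its output has $c_R\le\theta_R/4$ with probability at least $1-R^2Qe^{-n_*/32}$.

In particular, the family needs $R$ rounds of $Q$ queries whenever $4R^2Q\le e^{n_*/32}$.

**Proof.** For the first claim, suppose that $k=1$ or $c_{k-1}\ge\theta_{k-1}/2$. By (8), each $\xi_jy_j$ with $j\in I_k$ has conditional mean at least $\tanh\theta_k\ge3\theta_k/4$. These signs stochastically dominate independent signs of mean $3\theta_k/4$. Hoeffding's inequality then bounds the probability that $c_k<\theta_k/2$ by $e^{-n_k\theta_k^2/32}$, and we sum over $k$. For greedy decoding, (8) shows by induction that every block equals the corresponding part of $\xi$.

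For the second claim, draw $\xi$ uniformly. Pad all queries to length $m+n$, and regard the output as a query of round $R$. Let $\mathcal O_r$ be the oracle that returns the true logits for positions in $I_1,\dots,I_r$, and zero elsewhere. It depends only on the restriction of $\xi$ to these blocks.

Consider a simulated run in which round $r$ is answered by $\mathcal O_r$. Its queries in round $r$ are independent of $\xi$ on $I_r,\dots,I_R$. By Hoeffding's inequality and a union bound, with probability at least $1-R^2Qe^{-n_*/32}$,
$$c_k(y)\le\theta_k/4\quad\text{for all }r\le k\le R\text{ and all queries }y\text{ of round }r.$$
On this event, (8) shows that $\mathcal O_r$ agrees with the true model on the queries of round $r$. By induction on $r$, the real run with the same random seed coincides with the simulated one. Its output therefore has $c_R\le\theta_R/4$. Averaging over $\xi$ completes the proof. ∎

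### E.2 Proof of Theorem 5.2

Let $m'=\max(m,\lceil n^{1-\eta/2}\rceil)$ and $\mu=\log((m+n)/m')$. For large $n$,
$$\frac\eta4\log(1+n/m)\le\mu\le\log(1+n/m),\qquad m'\mu\ge\tfrac12n^{1-\eta/2}.$$
If $m'=m$, this follows from $m\log(1+n/m)\ge\min(m,n)\log2$. If $m'>m$, it follows from $\mu\ge\frac\eta2\log n-\log2$.

**The number of blocks.** Set $\Lambda'=\beta e^\Delta\mu/240$, so that
$$\max(\mu,\eta\Lambda/960)\le\Lambda'\le\Lambda/240.$$
Let $R$ be the largest integer such that
$$R\ge\Lambda'\qquad\text{and}\qquad(R/\Lambda')^{R-1}\le n^{\eta/8}.$$
It exists, because $(R/\Lambda')^{R-1}\le e$ for $R=\lceil\Lambda'\rceil$. Moreover, $R\le\max(e\Lambda',1+\log n)\le n^{1-\eta}$.

We have $R\ge1$ and $R\ge\eta\Lambda/960$. By maximality,
$$R\log\frac{R+1}{\Lambda'}>\frac\eta8\log n.$$
If $R\le\log n$, the logarithm on the left is at most $\log(1920/\eta)+\log(e+(\log n)/\Lambda)$, so $R$ is at least a constant multiple of the last term of $\Phi(n,\Lambda)$. If $R>\log n$, this is immediate. Hence $R\ge c\,\Phi(n,\Lambda)$, where $c$ depends only on $\eta$.

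**The blocks.** Let $u=\mu/R\le1$ and $t_k=\lfloor m'e^{ku}\rfloor$. Since $m'u\ge n^{\eta/2}/2\ge2$,
$$n_k\ge\tfrac12m'e^{(k-1)u}u\ge\tfrac14n^{\eta/2},\qquad\frac{n_k}{t_{k+1}}\ge\frac u{2e^2}\ge\frac u{15}\quad(k<R).$$

Take $d=s=R$ and give the blocks distinct colors, so that (H2) holds trivially. Positions in $I_k$ have key $\mathbf e_k$, and rows with $i+1\in I_{k+1}$ have query $\Delta\mathbf e_k$. All other keys and queries are zero. Then the scores lie in $\{0,\Delta\}$, (H1) holds, and
$$\omega_i\ge\frac{e^\Delta n_k}{e^\Delta n_k+t_{k+1}}\ge\frac12\min\Big(1,\frac{e^\Delta u}{15}\Big).$$
It follows that $\beta\omega_i/8\ge\min(\beta/16,\Lambda'/R)=\Lambda'/R$.

Thus (H3) holds with $\theta_k=(\Lambda'/R)^{k-1}\ge n^{-\eta/8}$. Finally, $n_*\ge n^{\eta/4}/4$, so Lemma E.2 applies with $Q=\exp(n^{\eta/5})$. ∎

### E.3 Proof of Theorem 5.3

In both parts we take $t_0=m$ and $\theta_k=1$. All blocks will have length at least $\sqrt n/2$ and $R\le n$. By Lemma E.2, it remains to check (H1)–(H3).

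**Part 1.** Let $R=\lfloor\frac12\log_5n\rfloor$ and $n_k=5^{k-1}\lceil\sqrt n\rceil$. These lengths sum to at most $n$. Use uniform attention, which gives (H1), and color the blocks by parity.

The earlier blocks of the same color as $I_k$ have total length at most $n_k/24$, which gives (H2). Also $t_{k+1}\le m+\frac{25}4n_k\le8n_k$. Hence $\omega_i\ge1/8$, and (H3) holds for $\beta=64$.

**Part 2.** Let $\varepsilon=\sqrt{2s\log\rho/\rho}$, which is at most $1$ for large $\rho$. Let $R=\lfloor\varepsilon^{-(s-1)}\rfloor$, so that $R\le\rho^{(s-1)/2}\le\sqrt n$. Take an $\varepsilon$-separated subset of the unit ball of $\mathbb R^{s-1}$ and lift it to a hemisphere. This gives unit vectors $\mathbf u_1,\dots,\mathbf u_R\in\mathbb R^s$ at mutual distance at least $\varepsilon$.

Use blocks of length $\lfloor n/R\rfloor$ and a single color. Positions in $I_k$ have key $\mathbf u_k$, and rows with $i+1\in I_{k+1}$ have query $\rho\mathbf u_k$. All other keys and queries are zero.

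Such a row gives the score $\rho$ to every position of $I_k$, which is (H1). It gives a score of at most $\rho-s\log\rho$ to every other position. The weight outside $I_k$, divided by $\omega_i$, is therefore at most
$$\frac{2n\rho^{-s}}{n/(2R)}=4R\rho^{-s}\le\frac1{16}$$
for large $\rho$. This gives (H2) and $\omega_i\ge16/17$, so (H3) holds for $\beta=9$. ∎

### E.4 Proof of Proposition 5.4

**Part 1.** Take the family of Appendix E.2 with $\Delta=0$ and $\beta=n^{1-\eta}/\log(1+n)$. It has $R=\Omega(n^{1-\eta})$ blocks. By Lemma E.2, the greedy text has $c_R=1$, whereas any algorithm with fewer than $R$ rounds returns, for some $\xi$, a text with $c_R\le1/4$ with high probability.

Now divide all logits by $\beta$. This changes neither the greedy text nor the information returned by a query, and it makes the read-out $1$-Lipschitz.

**Part 2.** Take $t_0=m$ and $R=\lfloor n/n_1\rfloor$ blocks of the same length $n_1=\lceil32(a+4)\log n\rceil$. Set $\theta_k=1$, color the blocks by their index modulo $3$, and use uniform local attention with $w=2n_1$.

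A row with $i+1\in I_{k+1}$ sees all of $I_k$, and it sees no block outside $I_{k-2},\dots,I_{k+1}$. Hence (H1) and (H2) hold. Since $\omega_i\ge1/3$, (H3) holds for $\beta=24$. For large $n$ we have $4R^2n^a\le n^{a+4}\le e^{n_*/32}$, and Lemma E.2 applies. ∎
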